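# Hidden-State Norms Restore Generalization in Deep ResNets without Branch Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel theory predicts that a residual network (ResNet) becomes unlearnable at large depth unless its branches are scaled down, and this has been read as a property of the architecture. We test that reading at finite width. We study networks drawn at random among those that reach a given training loss with an affine readout. For width $m$, depth $L$, branch scale $\alpha\le1$ and $T=L\alpha^2\ge1$, we prove that such a network needs
$$\Theta\big(1+\min\{T,\ \sqrt m/T\}\big)$$
samples, with no restriction on depth relative to width. The cost of depth thus peaks at $T=m^{1/4}$ and disappears at $T=\sqrt m$. The cause is the norm of the hidden state, which carries information about the input through arbitrarily many layers. For constant $\alpha$ and $L\gg\sqrt m$, it produces a new Gaussian process limit, and a Gibbs-sampled network attains the minimax rate. For $\sqrt m\ll L\ll m$, gradient flow does no better than a constant predictor. In that range, the failure of unscaled ResNets is due to the training algorithm.

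## 1 Introduction

Multiplying residual branches by a small factor $\alpha$ is a standard way to stabilize very deep networks. Yu et al. (2024) argued that it also governs generalization. They showed that a wide ResNet trained by gradient flow behaves like regression with its Residual Neural Tangent Kernel (RNTK). For constant $\alpha$, the normalized RNTK tends to $\frac14+\frac34\mathbf 1\{x=x'\}$ with depth, and nothing is learned. For $\alpha=L^{-\gamma}$ with $\gamma\in(1/2,1]$, early stopping attains the minimax rate. They concluded that branch scaling is a regularizer built into the architecture, separate from its effect on optimization.

That argument concerns one optimizer, and it lets the width diverge before the depth. To isolate the architecture, one should fix the width, the depth and the training loss, and ask whether most weights that reach this loss generalize. We answer this question up to constant factors. The answer agrees with the kernel prediction until $L\alpha^2$ reaches $m^{1/4}$, and then it reverses.

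### 1.1 Main Content and Contributions

1. *A Sharp Sample Complexity Law.* A typical network at a prescribed training loss needs $N=1+\min\{T,\sqrt m/T\}$ samples, up to constants. Below this threshold it is no better than a constant. The law holds for classification and bounded regression, for every target that a constant does not already fit optimally (Theorems 3.1 and 3.2).

2. *A Nondegenerate Limit without Scaling.* Angles between hidden states vanish with depth, but ratios of their norms survive at every depth (Theorem 2.1). For $L\gg\sqrt m$ they give a Gaussian process with the same reproducing kernel Hilbert space (RKHS) as the one-hidden-layer RNTK (Theorem 2.2). As a result, constant scaling attains the rate that Yu et al. obtained from rapid decay (Theorem 3.3).

3. *Separation of Architecture from Optimization.* For $\sqrt m\ll L\ll m$, sampling is minimax optimal while gradient flow interpolates the data and learns nothing (Theorem 3.4).

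### 1.2 Organization of the Paper

Sections 1.3 and 1.4 cover earlier work and notation. Section 2 describes how angles and norms propagate. Section 3 states the generalization results, and Section 4 discusses their scope. All proofs are in the appendices.

### 1.3 Related Works

**Residual Branch Scaling and Kernels.** The collapse of deep ReLU tangent kernels was analyzed by Huang et al. (2020) and Xiao et al. (2020). Hayou et al. (2021), Belfer et al. (2024) and Yu et al. (2024) studied how scaling prevents it. These depth limits are taken at infinite width, where the norm of the hidden state is deterministic. The inverse-distance coordinate in Lemma A.1 is that of Terjék & González-Sánchez (2025).

**Signal Propagation at Finite Width.** For a single input, the hidden norm is approximately log-normal (Hanin & Nica, 2020a; Li et al., 2021). Jakub & Nica (2023) and Li & Nica (2024) approximate the evolution of the angle between two inputs in feedforward networks. Hanin et al. (2022) control the expected length of the image of a curve. Hanin & Nica (2020b) and Littwin et al. (2021) bound fluctuations of the tangent kernel. We borrow the expected-length viewpoint and a sign-flip symmetry from this literature. Our focus is the norm as a function of the input, with estimates that remain valid when depth exceeds width.

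**Generalization of Typical Networks.** Valle-Pérez et al. (2019) and Chiang et al. (2023) proposed that most weights fitting the data generalize. Buzaglo et al. (2024) and Madhow & Wang (2026) prove upper bounds when a smaller teacher network exists. Hanin & Zlokapa (2023) solve Bayesian interpolation in deep linear networks. In matrix factorization, Alexander et al. (2025) show that width hurts random interpolators, making them worse than gradient descent, and that depth helps when the activation is linear. Peleg & Hein (2024) observe experimentally that depth hurts. We know of no published matching bounds that are non-monotone in depth for a nonlinear network. The step from prior mass to a generalization bound is the PAC-Bayesian argument of McAllester (1999).

### 1.4 Notations and Settings

**Fundamental Settings.** Inputs follow the uniform law $\mu$ on $\mathbb S^{d-1}$, with $d\ge4$ fixed. We observe $n$ i.i.d. pairs $(x_i,y_i)$. Let $[s]_B$ denote $s$ clipped to $[-B,B]$. Section 3.1 allows any conditional law of the label in either of two problems:

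- classification, with $y\in\{\pm1\}$ and loss $\mathbf 1\{\operatorname{sign}(s)\ne y\}$, where $\operatorname{sign}(0)=1$;
- regression, with $y\in[-1,1]$ and loss $([s]_1-y)^2$.

The test and training losses are $\mathcal L$ and $\widehat{\mathcal L}$. We write $\mathcal L_*$ for the Bayes risk and $\mathcal L_0$ for the risk of the best constant, and assume $\mathcal L_*<\mathcal L_0$.

Sections 3.2 and 3.3 use the model of Yu et al.: $y=f_*(x)+\varepsilon$ with Gaussian noise, and excess risk $\mathcal E(g)=\|g-f_*\|_{L^2(\mu)}^2$.

**Interpolation Space.** Put
$$\kappa_0(u)=1-\tfrac1\pi\arccos u,\qquad \kappa_1(u)=u\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2},\qquad u_0=\tfrac12(1+x^\top x').$$
Let $\mathcal H$ be the RKHS of the one-hidden-layer RNTK $\frac12(\kappa_1(u_0)+u_0\kappa_0(u_0))$. Raising its Mercer eigenvalues to the power $s$ defines $[\mathcal H]^s$. This is the Sobolev space $H^{sd/2}(\mathbb S^{d-1})$; see Lemma D.1.

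**Other Notations.** The positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants. They never depend on $m$, $L$ or $n$. They depend on $\alpha$ only where $\alpha$ is declared fixed. We fix a reference input $x_0$.

## 2 Propagation of Angles and Norms at Finite Width

### 2.1 Review of ResNet

We use the architecture of Yu et al., with $\sigma(s)=\max\{s,0\}$ and $\alpha\in(0,1]$:
$$x^{(0)}=\frac{Ax+b}{\sqrt m},\qquad x^{(\ell)}=x^{(\ell-1)}+\frac{\alpha}{\sqrt m}V_\ell\,\sigma\Big(\sqrt{\tfrac2m}W_\ell x^{(\ell-1)}\Big),\qquad f(x)=v^\top x^{(L)}.$$
Here $V_\ell,W_\ell\in\mathbb R^{m\times m}$. Let $\Pi$ be the initialization law, under which all weights are independent standard Gaussians. Set
$$T=L\alpha^2,\qquad h=\frac{\alpha^2}{1+\alpha^2}\le\frac12,\qquad\text{so that } T/2\le Lh\le T .$$

The normalized states $z_\ell(x)=x^{(\ell)}/\sqrt{2(1+\alpha^2)^\ell}$ start from $z_0=\tilde A\tilde x/\sqrt m$, where $\tilde A=[A,b]$ and $\tilde x=(x,1)/\sqrt2$. Each layer applies an independent copy of the positively homogeneous map
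$$\Psi(z)=\sqrt{1-h}\,z+\sqrt{h/m}\,V\phi(z),\qquad \phi(z)=\sqrt{2/m}\,\sigma(Wz).$$
At infinite width, correlations evolve by $u_{\ell+1}=\varphi(u_\ell)$, where $\varphi(u)=(1-h)u+h\kappa_1(u)$. We write $\varphi^\ell$ for the $\ell$-th iterate.

### 2.2 Angles Vanish While Norm Ratios Survive

For two inputs $x,x'$, let $\theta_\ell$ be the angle between $z_\ell(x)$ and $z_\ell(x')$, and let
$$\rho_\ell=\log\big(\|z_\ell(x)\|/\|z_\ell(x')\|\big).$$
Write $\mathbb E_\ell$ for expectation given the weights up to layer $\ell$.

**Theorem 2.1.** *There are absolute constants $m_0,c,C$ such that, for $m\ge m_0$, $\alpha\in(0,1]$ and $\ell\ge0$,*
$$\mathbb E_\ell\theta_{\ell+1}\le\theta_\ell-ch\theta_\ell^2,\qquad \mathbb E_\ell\rho_{\ell+1}=\rho_\ell,\qquad \mathbb E_\ell(\rho_{\ell+1}-\rho_\ell)^2\le Ch\theta_\ell^2/m .$$
*Consequently, for every $L>\ell$,*
$$\mathbb E_\ell\theta_L\le\frac{C}{(L-\ell)h},\qquad \mathbb E_\ell(\rho_L-\rho_\ell)^2\le\frac{C\theta_\ell}{m}.\tag{1}$$

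Relative to its overall size, the output therefore varies across inputs by about $1/T$ through angles and by about $1/\sqrt m$ through norms. The second effect dominates when $T\gg\sqrt m$.

To describe it, let $Z,Z'$ be standard Gaussians with correlation $u$, and define
$$\nu(u)=h(1-h)u\kappa_1(u)+\tfrac12h^2\kappa_1(u)^2+h^2\operatorname{Cov}\big(\sigma(Z)^2,\sigma(Z')^2\big),$$
$$\mathcal K(u)=\tfrac12u^2+\sum_{\ell\ge0}\big[\nu(\varphi^\ell(u))-\nu(\varphi^\ell(0))\big].$$

**Theorem 2.2.** *Fix $\alpha\in(0,1]$, and let $m\to\infty$ with $L/\sqrt m\to\infty$. Under $\Pi$,*
$$\sqrt m\,\big(f(x)/f(x_0)-1\big)\ \Longrightarrow\ G(x)-G(x_0)$$
*in finite-dimensional distributions, where $G$ is the centered Gaussian process with covariance $\mathcal K(u_0)$. The RKHS of this covariance equals $\mathcal H$, with an equivalent norm.*

The theorem places no upper limit on $L$.

## 3 Effects of Residual Branch Scaling at Finite Width

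### 3.1 The Sample Complexity Rises and Then Falls with Depth

The size of the raw output depends exponentially on depth. To compare architectures fairly, we allow an affine readout $a_0+a_1f$ and define
$$\mathcal R(f)=\inf_{a_0,a_1}\mathcal L(a_0+a_1f),\qquad \widehat{\mathcal R}(f)=\inf_{a_0,a_1}\widehat{\mathcal L}(a_0+a_1f),$$
$$N=1+\min\{T,\ \sqrt m/T\}.$$
The first result measures how much of weight space is occupied by useful networks.

**Theorem 3.1.** *Fix the data distribution and $\tau\in(\mathcal L_*,\mathcal L_0)$. There are $c,C,m_0$ such that, for all $m\ge m_0$, $\alpha\in(0,1]$ and $L$ with $T\ge1$,*
$$e^{-CN}\le\Pi\big(\mathcal R(f)<\tau\big)\le Ce^{-cN}.$$

A *typical network at training loss $\tau$* is obtained by drawing weights from $\Pi$ conditioned on $\widehat{\mathcal R}(f)<\tau$. We then choose any readout $\hat f=a_0+a_1f$ with $\widehat{\mathcal L}(\hat f)<\tau$. This is a comparison at matched training loss that does not depend on an optimizer.

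**Theorem 3.2.** *Fix the data distribution, $\tau\in(\mathcal L_*,\mathcal L_0)$ and $\epsilon>0$. There are $c,C,m_0$ such that the following holds for all $m\ge m_0$, $\alpha\in(0,1]$ and $L$ with $T\ge1$. In each case, with probability at least $1-\epsilon$ over the data and the draw, $\hat f$ is well defined and:*

*(a) if $n\ge CN$, then $\mathcal L(\hat f)\le\tau+\epsilon$;*

*(b) if $1\le n\le cN$, then $\mathcal L(\hat f)\ge\mathcal L_0-\epsilon$.*

The level $\tau$ may be arbitrarily close to the Bayes risk. There are three regimes:

| Range of $T=L\alpha^2$ | Order of the sample complexity |
|---|---|
| $1\le T\le m^{1/4}$ | $T$ |
| $m^{1/4}\le T\le m^{1/2}$ | $\sqrt m/T$ |
| $T\ge m^{1/2}$ | $1$ |

For example, take $\alpha=L^{-\gamma}$ with $0\le\gamma<1/2$. If the width diverges first, the sample complexity is of order $L^{1-2\gamma}$, which quantifies asymptotic unlearnability. If the depth diverges first, it is bounded.

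### 3.2 Constant Scaling Factors Achieve the Minimax Optimal Rate

Suppose $\|f_*\|_{[\mathcal H]^s}\le R$. Let $t_*=n^{d/[(s+1)d-1]}$, the stopping time used by Yu et al. Add an output bias $b_0\sim\mathcal N(0,1)$ to $\Pi$, and use the readout
$$F(x)=n^{-1/2}\Big[b_0+\sqrt m\big(f(x)/f(x_0)-1\big)\Big].$$
Draw one set of weights from the Gibbs measure whose density with respect to $\Pi$ is proportional to $\exp\big(-\frac{t_*}2\sum_i(F(x_i)-y_i)^2\big)$.

**Theorem 3.3.** *Fix $\alpha\in(0,1]$, $s\in(0,1]$ and $\delta\in(0,1)$. For every sufficiently large $n$, and all sufficiently large $m$ and $L/\sqrt m$ (depending on $n$),*
$$\mathcal E([F]_n)\le C\,n^{-\frac{sd}{(s+1)d-1}}\log^2(6/\delta)$$
*with probability at least $1-\delta$. The constant $C$ does not depend on $n$ or $\delta$.*

This is the minimax rate that Yu et al. obtained for $\gamma>1/2$. Here it holds even for $\alpha=1$.

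### 3.3 Gradient Flow Fails at the Same Width and Depth

Following Yu et al., let $\hat f_t=(f^{(1)}_t-f^{(2)}_t)/\sqrt2$, where two copies of the network start from the same draw of $\Pi$. Their matrices $V_\ell,W_\ell$ follow gradient flow on $\frac1{2n}\sum_i(\hat f_t(x_i)-y_i)^2$.

**Theorem 3.4.** *Fix $\alpha\in(0,1]$ and any training set with distinct inputs. Let $m\to\infty$ with $L/\log m\to\infty$ and $L/m\to0$. With probability tending to one, the flow converges to an interpolant. Nevertheless,*
$$\inf_{t\ge0}\mathcal E(\hat f_t)\ge\operatorname{Var}_\mu(f_*)-o_P(1).$$

Refitting an affine readout by least squares does not help at the end of training, because the network already interpolates.

### 3.4 Further Discussion

The two terms in $N$ correspond to two ways of representing a target.

The first uses angles. The angular variation of the output has variance $T^{-2}$, but each smooth mode has variance only of order $T^{-3}$. Making a smooth mode dominate costs $T$ in log-probability.

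The second uses norms. Writing the target into the norm with amplitude $\beta$ costs $m\beta^2$. Giving $v$ a component $\lambda$ along the common hidden direction costs $\lambda^2$. The signal $\lambda\beta$ must exceed $1/T$, so the least total cost is of order $\sqrt m/T$. The upper bound in Theorem 3.1 shows that no other use of the weights is cheaper.

Normalization removes the second route. If the state is rescaled to unit length after each block, Theorem 3.2(b) holds with $\min\{T,(m/T)^{1/3}\}$ in place of $N$ (Remark C.2). For $\sqrt m\le T\ll m$, a typical normalized network thus needs a diverging number of samples, while a typical unnormalized one needs a bounded number.

## 4 Discussion

**Conclusion.** The architectural cost of omitting branch scaling is confined to $1\ll L\alpha^2\ll\sqrt m$, and it never exceeds order $m^{1/4}$ samples. Beyond that range, unscaled ResNets again favor regular functions. For $\sqrt m\ll L\ll m$, sampling benefits from this bias and gradient flow does not.

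**Limitations.** The mechanism uses the homogeneity of ReLU and a readout that can remove a large constant. We do not claim that the samplers are efficient, and we do not treat $T<1$. Theorems 3.3 and 3.4 let the width grow at fixed sample size, and Theorem 3.3 covers only $s\le1$. Gradient flow for $L\gtrsim m$ is not addressed.

## A Auxiliary Estimates

Let $\chi_\ell=2\sin(\theta_\ell/2)$. Its infinite-width value is $\bar\chi_\ell=\sqrt{2(1-u_\ell)}$. Put $w_\ell=1/\bar\chi_\ell$, so that $w_0=\sqrt2/\|x-x'\|\ge1/\sqrt2$.

### A.1 The Infinite-Width Recursion

For $u=\cos\theta$ and $\chi=2\sin(\theta/2)$, integrating $\varphi'(u)=1-h\theta/\pi$ gives
$$2(1-\varphi(u))=\chi^2(1-hq(\chi)),\qquad q(\chi)=\frac4\pi\int_0^1s\arcsin(s\chi/2)\,ds .$$
The function $q$ increases on $[0,2]$. It satisfies $q\le\frac12$ and $q(\chi)=\frac{2\chi}{3\pi}+O(\chi^3)$.

**Lemma A.1.** *Uniformly in $h,\ell,w_0$, we have $w_\ell\asymp w_0+\ell h$ and $\partial w_\ell/\partial w_0\asymp1$. For fixed $h$ and $w_0$, we have $w_\ell/\ell\to h/(3\pi)$.*

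*Proof.* We have $w_{\ell+1}=\Gamma(w_\ell)$ with $\Gamma(w)=w(1-hq(1/w))^{-1/2}$. Thus $\Gamma(w)-w\asymp h$ and $\Gamma(w)-w=\frac h{3\pi}+O(h/w)$. These give the first and last claims.

Also $\Gamma'(w)=(1-h\theta/\pi)(1-hq(\chi))^{-3/2}$ at $\chi=1/w$. The terms linear in $\chi$ cancel in the logarithm, so $|\log\Gamma'(w)|\le Ch/w^2$. The second claim follows from $\sum_\ell h/w_\ell^2\le C$. ∎

### A.2 Fluctuations of One Layer

**Lemma A.2.** *Let $a,a'\in\mathbb R^m$ have norm at most $2$. Let $p,p'$ each consist of $m$ blocks of size $k\le3$. Suppose the pairs $\sqrt m(p_j,p'_j)$ are i.i.d. with bounded sub-Gaussian norm. Let $V$ be an independent $m\times km$ standard Gaussian matrix, and let $\xi$ be*
$$\big\langle\sqrt{1-h}\,a+\sqrt{h/m}\,Vp,\ \sqrt{1-h}\,a'+\sqrt{h/m}\,Vp'\big\rangle$$
*minus its mean. Then, for $t>0$,*
$$\mathbb P(|\xi|>t\sqrt h)\le C\exp\big(-cm\min\{t^2,\sqrt t\}\big).\tag{2}$$
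*In particular, $\|\xi\|_{L^4}\le C\sqrt{h/m}$.*

*Proof.* Expand
$$\xi=\sqrt{\tfrac{h(1-h)}m}(a^\top Vp'+a'^\top Vp)+h\big(\tfrac1m\langle Vp,Vp'\rangle-\langle p,p'\rangle\big)+h\big(\langle p,p'\rangle-\mathbb E\langle p,p'\rangle\big).\tag{3}$$
Bernstein's inequality bounds the last term. It also gives $\|p\|^2+\|p'\|^2\le C(1+\sqrt t)$ outside probability $Ce^{-cm\sqrt t}$.

Condition on such $p,p'$. The first term is Gaussian with variance at most $Ch(1+\sqrt t)/m$. The second is $h$ times an average of $m$ independent centered variables with sub-exponential norm at most $C(1+\sqrt t)$. Both obey (2). ∎

### A.3 Concentration across Layers

**Lemma A.3.** *Let $T\ge1$, $1\le p\le cm/T$ and $x\ne x'$. With probability at least $1-Ce^{-p}$,*
$$\max_{\ell\le L}\Big(\big|\log\|z_\ell(x)\|\big|+\big|\log\|z_\ell(x')\|\big|+\big|\log(\chi_\ell/\bar\chi_\ell)\big|\Big)\le C\sqrt{pT/m},\tag{4}$$
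$$\Big|\frac{\|z_L(x)-z_L(x')\|^2}{\bar\chi_L^2}-1\Big|\le C\Big(\sqrt{\frac{pT}m}+\frac{pT^2}m\Big).\tag{5}$$

*Proof.* **One layer.** By homogeneity, we may take its inputs $z,z'$ to be unit vectors, at distance $\chi$. Define
$$\xi_1=\|\Psi z\|^2-1,\quad \xi_2=\|\Psi z'\|^2-1,\quad \xi_3=\frac{\xi_1-\xi_2}\chi,\quad \xi_4=\frac{\|\Psi z-\Psi z'\|^2}{\chi^2(1-hq(\chi))}-1 .$$
These are centered and satisfy (2). Indeed, since $\sigma$ is Lipschitz, Lemma A.2 applies to $(z,\phi(z))$, to $(z',\phi(z'))$, to their sum, and to their difference divided by $\chi$. The input layer satisfies the same bounds with $h$ replaced by $1$ and $q$ by $0$.

Write $|\xi|=\max_i|\xi_i|$. By (2), the event $|\xi|\le1/10$ fails with probability at most $Che^{-cm}$. The new chord length satisfies
$$\chi_+^2=\frac{\|\Psi z-\Psi z'\|^2-(\|\Psi z\|-\|\Psi z'\|)^2}{\|\Psi z\|\|\Psi z'\|}.$$
Hence, on that event, each of
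$$\eta_1=\log\|\Psi z\|,\qquad \eta_2=\log\frac{\chi_+}{\chi\sqrt{1-hq(\chi)}},\qquad \eta_3=\frac1\chi\log\frac{\|\Psi z\|}{\|\Psi z'\|}$$
is a linear form in $\xi$ plus $O(|\xi|^2)$. Set them to zero off the event. Then $|\mathbb E\eta_i|\le C\mathbb E|\xi|^2\le Ch/m$.

On the event, write $|\xi|=t\sqrt h$. For any small $c'>0$ and $|\lambda|\le c''m$, with $c''$ small in terms of $c'$,
$$|\lambda\eta_i|\le c'm\min\{t^2,\sqrt t\}+C\lambda^2h/m .$$
For $t\le1$ this is Young's inequality. For $t\ge1$ it follows from $|\xi|\le\sqrt{|\xi|}\le\sqrt t$. Together with (2), it gives $\mathbb E[\eta_i^2e^{|\lambda\eta_i|}]\le C(h/m)e^{C\lambda^2h/m}$. Taylor's formula then yields
$$\mathbb Ee^{\lambda\eta_i}\le\exp\big(C(|\lambda|+\lambda^2)h/m\big),\qquad|\lambda|\le c''m.\tag{6}$$

**Proof of (4).** No truncation occurs in any layer outside probability $CTe^{-cm}\le Ce^{-p}$. Apply the maximal inequality for exponential supermartingales, using (6) with $\lambda=\pm\sqrt{pm/T}$. All partial sums of $\eta_1$ and $\eta_2$ are then at most $C\sqrt{pT/m}$ in absolute value, outside probability $Ce^{-p}$. This bounds the norms.

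The map $\log\chi\mapsto\log(\chi\sqrt{1-hq(\chi)})$ has slope in $[0,1]$, because $\varphi$ and $q$ are increasing. Thus $D_\ell=\log(\chi_\ell/\bar\chi_\ell)$ satisfies $D_\ell=s_\ell D_{\ell-1}+\eta_{2,\ell}$ with $s_\ell\in[0,1]$. Summation by parts bounds $|D_\ell|$ by twice the largest absolute partial sum of $\eta_2$. This proves (4).

**Proof of (5).** We have $\rho_L=\sum_{\ell=0}^L\chi_{\ell-1}\eta_{3,\ell}$, with $\chi_{-1}=\bar\chi_0$. By Lemma A.1,
$$S:=\bar\chi_0^2+\sum_{\ell<L}h\bar\chi_\ell^2\le\frac{CT}{w_0(w_0+T)}\le CT^2\bar\chi_L^2 .$$
Stop the sum if $\chi_\ell$ exceeds $2\bar\chi_\ell$, which does not happen under (4). Apply (6) with parameters $\pm\chi_{\ell-1}\sqrt{pm/S}$. Outside probability $Ce^{-p}$,
$$|\rho_L|\le C\sqrt{pS/m}+C\sqrt{TS}/m\le C\sqrt{pS/m}.$$
Now use (4) and the identity $\|z-z'\|^2=\|z\|\|z'\|\big(\chi^2+4\sinh^2(\rho/2)\big)$. ∎

Lemma A.2 also gives $\mathbb E\|z_\ell\|^4\le C(1+Ch/m)^\ell$, which is bounded for $\ell h\le m$.

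## B Proof of Theorem 2.1

Let $z,z'$ be unit vectors at angle $\theta$, joined by a unit-speed arc $z(t)$. Let $\psi(\theta)$ be the expected angle between $\Psi z$ and $\Psi z'$.

### B.1 Expected Length Is Preserved

The map $\Psi$ is piecewise linear. Its pieces are the matrices
$$M=\sqrt{1-h}\,I+\tfrac{\sqrt{2h}}mVDW,\qquad D=\operatorname{diag}\mathbf 1\{Wz>0\},$$
and almost surely all of them are invertible.

Flipping the signs of row $j$ of $W$ and column $j$ of $V$ preserves their law and their outer product, but flips $D_{jj}$. At any fixed point, $M$ therefore has the law obtained by taking $D$ to consist of independent fair bits. This law does not depend on the point, and it is invariant under orthogonal conjugation.

An invertible linear map, followed by normalization, sends a great circle bijectively onto a great circle. Its average speed along the circle is therefore $1$. By conjugation invariance, the expected speed is $1$ at every point and in every tangent direction. The normalized image of our arc thus has expected length $\theta$, and so $\psi(\theta)\le\theta$.

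### B.2 Bending Shortens the Angle

We show that $\psi(\theta)\le\theta-ch\theta^2$. Since $\psi(\theta)\le k\psi(\theta/k)$ for integers $k\geq1$, it suffices to treat $\theta$ below a small absolute constant.

Let $z''$ be the midpoint of the arc. Let $P,Q,R$ be the directions of $\Psi z,\Psi z',\Psi z''$, and put
$$X=\angle(P,R)+\angle(R,Q)-\angle(P,Q)\ge0.$$
Then $\psi(\theta)=2\psi(\theta/2)-\mathbb EX\le\theta-\mathbb EX$.

Let $E=\operatorname{span}(z,z')$. Let $B$ be the linear map on $E$ that agrees with $\phi$ at $z$ and $z'$, and put $\Delta=\phi(z'')-Bz''$. On the event $\mathcal A=\{\|W|_E\|_F^2\le8m\}$, the map $\phi$ is $C$-Lipschitz on $E$. Testing on the orthogonal vectors $z\pm z'$ then gives $\|B\|\le C$.

Write $\Psi=J\iota$, where $\iota(a)=(\sqrt{1-h}\,a,\sqrt h\,\phi(a))$ and $J=[I,V/\sqrt m]$. On $\mathcal A$, the squared distance from $\iota z''$ to $\operatorname{span}(\iota z,\iota z')$ is
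$$\min_{a\in E}\big[(1-h)\|a\|^2+h\|\Delta-Ba\|^2\big]\ge ch\|\Delta\|^2 .$$

The space $E\oplus\operatorname{span}(\phi(z),\phi(z'),\phi(z''))$ has dimension at most $5$. Given $W$, and for $m\ge m_0$, the map $J$ distorts lengths on it by at most a factor of $2$ with probability at least $1/2$. When this and $\mathcal A$ both hold, $\angle(P,R)$ and $\angle(R,Q)$ are at most $C\theta\le1$. Moreover, $R$ has distance $H\ge c\sqrt h\|\Delta\|$ from $\operatorname{span}(P,Q)$.

Let $R'$ be the normalized projection of $R$ onto that plane. The identity $\cos\angle(P,R)=\sqrt{1-H^2}\cos\angle(P,R')$ gives
$$\angle(P,R)-\angle(P,R')\ge cH^2/\theta.$$
Likewise $\angle(R,Q)\ge\angle(R',Q)$. The triangle inequality now gives $X\ge ch\|\Delta\|^2/\theta$.

It remains to bound $\Delta$ from below. Directly,
$$\|\Delta\|^2=\frac{2}{m\|z+z'\|^2}\sum_j\min\{|W_jz|,|W_jz'|\}^2\,\mathbf 1\{(W_jz)(W_jz')<0\}.$$
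With probability at least $c\theta$, the projection of row $W_j$ onto $E$ has length in $[1,2]$ and direction within $\theta/4$ of $z-z'$. The $j$-th summand is then at least $\sin^2(\theta/4)$. Conditionally on this, $\mathcal A$ has probability at least $1/2$ by Markov's inequality. Hence $\mathbb E[\|\Delta\|^2\mathbf 1_{\mathcal A}]\ge c\theta^3$, and $\mathbb EX\ge ch\theta^2$.

### B.3 The Norm Ratio

Along the arc,
$$\log\frac{\|\Psi z'\|}{\|\Psi z\|}=\int_0^\theta\frac{\langle Mz(t),M\dot z(t)\rangle}{\|Mz(t)\|^2}\,dt .$$
The numerator is centered because $\mathbb EM^\top M=I$. By Lemma A.2, its $L^4$ norm is at most $C\sqrt{h/m}$.

The vector $Mz(t)$ is $\sqrt{1-h}\,z(t)$ plus a spherically symmetric vector. Since $\|\cdot\|^{-8}$ is superharmonic for $m\ge10$, we get $\mathbb E\|Mz(t)\|^{-8}\le(1-h)^{-4}$. The inequalities of Hölder and Minkowski now bound the $L^2$ norm of the integral by $C\theta\sqrt{h/m}$. Its mean is zero because $\|\Psi z\|$ and $\|\Psi z'\|$ have the same law.

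Finally, we deduce (1). By Jensen's inequality, $e_k=\mathbb E_\ell\theta_k$ satisfies $e_{k+1}\le e_k-che_k^2$. Hence $1/e_{k+1}\ge1/e_k+ch$, which gives the first bound. Telescoping gives $\sum_{k\ge\ell}h\,\mathbb E_\ell\theta_k^2\le\theta_\ell/c$. Orthogonality of martingale increments then gives the second. ∎

## C Proofs of Theorems 3.1 and 3.2

Affine functions of one variable have pseudo-dimension $2$. The standard uniform convergence theorems (Anthony & Bartlett, 1999) therefore give the following for both losses. For $k$ i.i.d. pairs of a real score $S$ and a label, with any joint law,
$$\mathbb P\Big(\sup_{a_0,a_1}\big|\widehat{\mathcal L}(a_0+a_1S)-\mathcal L(a_0+a_1S)\big|>\epsilon\Big)\le C_\epsilon e^{-c_\epsilon k}.\tag{7}$$

### C.1 Upper Bound on the Volume

**Lemma C.1.** *Given $\delta\in(0,\frac12]$ and $K>0$, there are $c_1,N_0$ with the following property. Suppose that $N\ge N_0$, $k\le c_1N$, and*
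$$\sum_{i\ne j\le k}\|x_i-x_j\|^{-2}\le Kk^2.\tag{8}$$
*Let $\mathcal S\subseteq\mathbb R^k$ be measurable and invariant under adding constants and under positive scaling. For $Z\sim\mathcal N(0,I_k)$,*
$$\tfrac12e^{-2\delta k}\,\mathbb P(Z\in\mathcal S)\le\Pi\big((f(x_i))_i\in\mathcal S\big)\le e^{2\delta k}\,\mathbb P(Z\in\mathcal S)+Ck^2e^{-c_1N}.$$

*Proof.* Let $w_*\asymp T$ be the value of $w_L$ for antipodal inputs. For any pair, Lemma A.1 gives $0\le w_L-w_*\le Cw_0$. Hence $0\le1-w_*^2\bar\chi_L^2\le Cw_0/T$.

Apply (5) to all pairs with $p=c_1N$. Outside probability $Ck^2e^{-p}\le\frac12$, the matrix
$$E_{ij}=w_*^2\|z_L(x_i)-z_L(x_j)\|^2-\mathbf 1\{i\ne j\}$$
satisfies
$$\|E\|_F\le Ck\big(\sqrt K/T+\sqrt{pT/m}+pT^2/m\big).$$
Since $N\le2T$ and $NT\le2\sqrt m$, this is at most $C(c_1\sqrt K+c_1^{3/2}+c_1^2)$. Choose $c_1$ so that it is at most $\delta$.

Let $H$ be the projection onto $\mathbf 1^\perp$. Given the hidden weights, the centered output vector is Gaussian with covariance proportional to $H-HEH$. On $\mathbf 1^\perp$, this matrix has eigenvalues in $[1-\delta,1+\delta]$. The corresponding density is at most $e^{2\delta k}$ times that of $\mathcal N(0,(1+\delta)H)$. It is at least $e^{-2\delta k}$ times that of $\mathcal N(0,(1-\delta)H)$. Both comparison laws give $\mathcal S$ the mass $\mathbb P(Z\in\mathcal S)$. ∎

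We now prove the upper bound in Theorem 3.1, for which we may assume that $N$ is large. Put $\epsilon=(\mathcal L_0-\tau)/2$ and $K=4\mathbb E\|x-x'\|^{-2}$. This is finite because $d\ge4$.

Draw $k=\lfloor c_1N\rfloor$ auxiliary samples. For any fixed $f$ with $\mathcal R(f)<\tau$, Markov's inequality and (7) show that (8) and $\widehat{\mathcal R}(f)<\mathcal L_0-\epsilon$ hold together with probability at least $1/2$.

On the other hand, a score independent of the label has test loss at least $\mathcal L_0$ under every readout. Apply Lemma C.1 to the set of score vectors with $\widehat{\mathcal R}<\mathcal L_0-\epsilon$. Then average over the samples and apply (7) to the scores $Z_i$. This gives
$$\tfrac12\Pi(\mathcal R<\tau)\le C_\epsilon e^{(2\delta-c_\epsilon)k}+Ck^2e^{-c_1N}.$$
Taking $\delta=\min\{c_\epsilon/4,1/2\}$ proves the bound.

### C.2 Lower Bound on the Volume

By data processing, any law $Q$ on the weights with $Q(\mathcal R<\tau)\ge\frac12$ satisfies
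$$\Pi(\mathcal R<\tau)\ge\tfrac14e^{-2\mathrm{KL}(Q\|\Pi)}.\tag{9}$$
Let $g_*$ be the Bayes predictor, taken $\pm1$-valued in classification. Every function sufficiently close to $g_*$ in $\mu$-measure has risk below $\tau$.

Fix $g$ from a class dense in $L^2(\mu)$, and a constant $K\ge2$. We construct $Q$ with $\mathrm{KL}(Q\|\Pi)\le C_gK^4N$, and a readout depending on the weights, such that
$$a_0+a_1f(x)=g(x)+O_P(1/K).\tag{10}$$
Here and below, $O_P$ refers to $Q$. It is uniform in $x,\alpha,L,K$ and $m\ge m_0(g,K)$.

This suffices. Take $g$ close to $g_*$ and then $K$ large. Fubini's theorem and Markov's inequality give $Q(\mathcal R<\tau)\ge\frac12$, and (9) applies.

**Case 1: $1\le T\le m^{1/4}$.** The Funk–Hecke and Rodrigues formulas give the eigenvalue of the kernel $u_0^j$ on spherical harmonics of degree $k$:
$$\lambda_k(j)=\lambda_0(j)\prod_{i=0}^{k-1}\frac{j-i}{j+i+d-1},\qquad\lambda_0(j)\asymp(1+j)^{-(d-1)/2}.\tag{11}$$
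It is positive for $k\le j$ and zero otherwise.

The Taylor coefficients of $\kappa_1$ are nonnegative, and the even ones are positive. Put $\ell_0=\lceil1/(2h)\rceil\le L$. For even $j\ge2$, keep only the terms in which one layer contributes degree $j$ and the others contribute degree $1$. This gives
$$[u^j]\varphi^{\ell_0}\ge\ell_0h(1-h)^{j\ell_0}\,[u^j]\kappa_1\ge c_j .$$
For $\ell\le L$, Lemma A.1 gives $(\varphi^\ell)'(0)=(w_0/w_\ell)^3\,\partial w_\ell/\partial w_0\ge cT^{-3}$, evaluated at $w_0=1/\sqrt2$. Hence
$$[u^j]\varphi^L\ge(\varphi^{L-\ell_0})'(0)\,[u^j]\varphi^{\ell_0}\ge c_jT^{-3}.$$
By (11), the kernel $u_L=\varphi^L(u_0)$ has eigenvalue at least $c_kT^{-3}$ in degree $k$.

Let $g$ be a polynomial. The readout absorbs its mean, so we take the mean to be zero. There is then a mean-zero polynomial $\psi$ with $\|\psi\|_\infty\le C_g$ and
$$\int u_L(x,x')\psi(x')\,d\mu(x')=T^{-3}g(x).$$
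Put $\zeta=\int z_L\psi\,d\mu$. Apply (5) with $p=m^{1/8}$, and use the fourth-moment bound on the exceptional event. We obtain
$$\mathbb E\big|\|z_L(x)-z_L(x')\|^2-\bar\chi_L^2\big|\le CT^{-3}m^{-1/16}.$$
Since $\psi$ has mean zero, polarization gives
$$\langle z_L(x),\zeta\rangle=\text{const}+T^{-3}\big(g(x)+O_{L^1}(m^{-1/16})\big),$$
where the constant is random but independent of $x$. Integrating against $\psi$ gives $\mathbb E\|\zeta\|^2\le C_gT^{-3}$.

Define $Q$ by setting $v=v_0+KT^2\zeta$, with $v_0$ an independent standard Gaussian. Then $\mathrm{KL}(Q\|\Pi)\le C_gK^2T$. Since $v_0^\top(z_L(x)-z_L(x_0))=O_P(1/T)$,
$$v^\top z_L(x)=\text{const}+\tfrac KT\big(g(x)+O_P(1/K)\big).$$
This is (10).

**Case 2: $T\ge m^{1/4}$.** Take
$$g(x)=\sqrt2\,\mathbb E_{\omega\sim\mathcal N(0,I_{d+1})}\big[\psi(\omega)\sigma(\omega^\top\tilde x)\big]$$
with $\psi$ bounded. These functions are dense in $L^2(\mu)$. Indeed, a function orthogonal to all of them is orthogonal to every $\sigma(\omega^\top\tilde x)$, and so vanishes by universal approximation (Leshno et al., 1993).

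*Writing $g$ into the norm.* Let $U\in\mathbb R^{m\times(d+1)}$ be the isometric polar factor of $\tilde A$, and let $e$ be its last column. Then $z_0(x)=U\tilde x+O_{L^2}(m^{-1/2})$ and $\langle e,U\tilde x\rangle=1/\sqrt2$. Put
$$k=\lceil K^{-2}/h\rceil,\qquad\beta=K\sqrt{N/m}.$$
Thus $K^{-2}\le kh\le1$ and $(k-1)h\le K^{-2}$. For $m\ge m_0(g,K)$ we also have $\beta\le K^{-3}$.

For $\ell\le k$, let
$$V_\ell=V_\ell^0+\frac{\beta}{k\sqrt h}\,e\,\psi(W_\ell U)^\top,$$
where $V_\ell^0$ is standard Gaussian and $\psi$ acts on rows. By the chain rule, these shifts cost at most $C_g\beta^2m/(kh)\le C_gK^4N$ in relative entropy. Writing $\Psi_\ell^0$ for the unshifted layer, we have
$$z_\ell=\Psi_\ell^0z_{\ell-1}+\frac\beta k\,g_\ell\,e,\qquad g_\ell=\frac{\sqrt2}m\,\psi(W_\ell U)^\top\sigma(W_\ell z_{\ell-1}).$$

Since $\beta/k\le h$, the fourth moment of $\|z_\ell\|$ grows by a factor of at most $1+C_gh$ per layer. It is therefore bounded for $\ell\le k$. Each increment of $z_\ell$ is a martingale difference of variance $O(h)$ plus a term of $L^2$ norm $O(h)$. Hence $z_{\ell-1}=U\tilde x+O_{L^2}(1/K)$ for $\ell\le k$. It follows that
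$$g_\ell=g(x)+O_{L^2}(1/K),\qquad\langle e,\Psi_\ell^0z_{\ell-1}\rangle=\sqrt{(1-h)/2}+O_{L^2}(1/K).$$

Now sum the identity
$$\|z_\ell\|^2-\|z_{\ell-1}\|^2=\big(\|\Psi^0_\ell z_{\ell-1}\|^2-\|z_{\ell-1}\|^2\big)+\tfrac{2\beta}kg_\ell\langle e,\Psi_\ell^0z_{\ell-1}\rangle+\tfrac{\beta^2}{k^2}g_\ell^2 .$$
The first terms on the right are martingale differences of total variance $O(1/m)$, by Lemma A.2. Since $m^{-1/2}\le\beta/K$,
$$\log\|z_k(x)\|=\beta\sqrt{(1-h)/2}\,g(x)+O_P(\beta/K).$$

*Transmitting the norm.* Leave the remaining layers unchanged. Apply (1) to the pair $(x,x_0)$, noting that $(L-k)h\ge T/4$. This gives
$$\rho_L=\beta\sqrt{(1-h)/2}\,\big(g(x)-g(x_0)\big)+O_P(\beta/K),\qquad\theta_L=O_P(1/T).$$

*Reading the norm.* Set $v=v_0+K\sqrt N\,z_L(x_0)/\|z_L(x_0)\|$, at a further cost of $K^2N/2$. Then
$$\frac{v^\top(z_L(x)-z_L(x_0))}{K\sqrt N\|z_L(x_0)\|}=\exp(\rho_L)\cos\theta_L-1+O_P\Big(\frac{\beta+1/T}{K\sqrt N}\Big)=\rho_L+O_P(\beta/K).$$
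The last step uses $T^{-2}\le m^{-1/2}\le\beta/K$ and $1/T\le N/\sqrt m$. This proves (10) and completes the proof of Theorem 3.1. ∎

### C.3 Proof of Theorem 3.2

(a) Let $\tau'=(\mathcal L_*+\tau)/2$. Let $\mathcal B$ be the set of weights for which the deviation in (7) exceeds $\min\{\epsilon,\tau-\tau'\}$. By Fubini's theorem and Markov's inequality, $\Pi(\mathcal B)\le e^{-cn}$ with probability at least $1-Ce^{-cn}$.

On that event, Theorem 3.1 gives
$$\Pi(\widehat{\mathcal R}<\tau)\ge\Pi(\mathcal R<\tau')-\Pi(\mathcal B)\ge e^{-CN}-e^{-cn}.$$
When $n/N$ is large, the conditional mass of $\mathcal B$ is at most $2e^{CN-cn}\le\epsilon/2$. Outside $\mathcal B$, every admissible readout has test loss at most $\tau+\epsilon$.

(b) If $1\le n\le cN$ with $c$ small, then $N$ is large. Choose $K$ so that the training inputs satisfy (8) with probability at least $1-\epsilon/2$. A score vector with $|Z_i-y_i|<\min\{1,\sqrt\tau\}$ for all $i$ has training loss below $\tau$. Lemma C.1 therefore gives $\Pi(\widehat{\mathcal R}<\tau)\ge e^{-Cn}$.

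By Theorem 3.1, the conditional mass of $\{\mathcal R<\mathcal L_0-\epsilon\}$ is at most $Ce^{Cn-c'N}$. This is at most $\epsilon/2$ when $c$ is small. ∎

**Remark C.2.** If each block is followed by normalization, homogeneity shows that the output is $v^\top z_L/\|z_L\|$. Distances between final states are then exactly $\chi_L$, so (4) replaces (5) in Lemma C.1. The term $pT^2/m$ disappears. The proofs of the volume upper bound and of part (b) then apply with $\min\{T,(m/T)^{1/3}\}$ in place of $N$.

## D Proofs of Theorems 2.2 and 3.3

Here $\alpha$ is fixed.

### D.1 The Limiting Kernel

**Lemma D.1.** *Let $P(u)=\sum_jb_ju^j$ with $b_j\ge0$, and suppose that $P(1)-P(u)\asymp\sqrt{1-u}$ on $[0,1]$. Then the kernel $P(u_0)$ has eigenvalue $\asymp(1+k)^{-d}$ in degree $k$. Its RKHS is therefore $H^{d/2}(\mathbb S^{d-1})$.*

*Proof.* Taking $u=1-1/J$ gives $\sum_jb_j\min\{1,j/J\}\asymp J^{-1/2}$. In particular, $\sum_{j\ge J}b_j\le CJ^{-1/2}$.

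Summing over dyadic blocks, the indices outside $[J/K,KJ]$ contribute at most $C(KJ)^{-1/2}$ to the first sum. For a large fixed $K$, it follows that $\sum_{J/K\le j\le KJ}b_j\ge cJ^{-1/2}$.

Let $k\ge1$. The product in (11) is at most $e^{-ck^2/j}$, and it is at least $1/2$ when $j\ge2k(k+d)$. Hence
$$\sum_jb_j\lambda_k(j)\le C\sum_{J\text{ dyadic}}J^{-d/2}e^{-ck^2/J}\le Ck^{-d}.$$
Taking $J=2Kk(k+d)$ gives the matching lower bound. The eigenvalue in degree zero is positive. ∎

The lemma applies directly to the one-hidden-layer RNTK.

By Hermite expansion, $\nu$ has nonnegative Taylor coefficients. Also $0<\nu'(1)<\infty$, so convexity gives $\nu(1)-\nu(u)\asymp1-u$ on $[0,1]$. By Lemma A.1, the series defining $\mathcal K$ converges and
$$\mathcal K(1)-\mathcal K(u_0)\asymp\sum_{\ell\ge0}w_\ell^{-2}\asymp w_0^{-1}\asymp\sqrt{1-u_0}.$$
The coefficients of $\mathcal K$ are nonnegative, so its RKHS is also $H^{d/2}=\mathcal H$.

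### D.2 Convergence to the Gaussian Process

Fix finitely many inputs and a layer $\ell+1$, and condition on the earlier layers. By (4), the correlations of the incoming states converge in probability to the values $u_\ell$.

Normalize these states and apply (3) with $a=a'=z$ and $p=p'=\phi(z)$. After a rotation, the first term involves only boundedly many rows of $V$, and these rows contribute negligibly to the second term. Apply the central limit theorem to the remaining rows of $V$, given $W$, and then to the rows of $W$. Multiplied by $\sqrt m$, the three terms converge to independent Gaussian vectors with covariances
$$4h(1-h)u_\ell\kappa_1(u_\ell),\qquad2h^2\kappa_1(u_\ell)^2,\qquad4h^2\operatorname{Cov}\big(\sigma(Z)^2,\sigma(Z')^2\big),$$
where $Z,Z'$ have correlation $u_\ell$.

Thus $\sqrt m\log(\|z_{\ell+1}\|/\|z_\ell\|)$ converges conditionally to a centered Gaussian vector with covariance $\nu(u_\ell)$. The input layer similarly contributes $u_0^2/2$. These conditional limits are deterministic laws, so the contributions of different layers are asymptotically independent.

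By (1), $m\,\mathbb E(\rho_L-\rho_k)^2\le C/k$, uniformly in $m$ and $L>k$. Let $m\to\infty$ and then $k\to\infty$. For the pairs $(x,x_0)$, this gives $\sqrt m\rho_L\Rightarrow G(x)-G(x_0)$ jointly. The constants subtracted in the definition of $\mathcal K$ do not affect these differences.

Finally, $v$ is an independent Gaussian, so $f(x)/f(x_0)=e^{\rho_L}(1+O_P(\theta_L))$. By (1), $\sqrt m\,\theta_L\to0$ in probability. This proves Theorem 2.2. ∎

### D.3 Proof of Theorem 3.3

We use the following case of Theorem 1 of Zhang et al. (2024).

> Suppose that a bounded kernel has eigenvalues $\lambda_j\asymp j^{-\beta}$ with $\beta>1$, and that its interpolation space of order $a$ embeds in $L^\infty$ for all $a>1/\beta$. Suppose that $f_*$ lies in a ball of the interpolation space of order $s\in(0,1]$, and that the noise is Gaussian. Then, for large $n$, kernel ridge regression with penalty $n^{-\beta/(s\beta+1)}$ has excess risk at most $Cn^{-s\beta/(s\beta+1)}\log^2(6/\delta)$ with probability at least $1-\delta$.

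Let $\mathcal K_0$ be the covariance of $b_0+G(x)-G(x_0)$. Its RKHS consists of the functions $a+g-g(x_0)$ with $a\in\mathbb R$ and $g\in\mathcal H$. It therefore equals $\mathcal H$, with an equivalent norm. Equivalent norms preserve the order of the eigenvalues and the interpolation spaces of order at most $1$. By Lemma D.1 and Sobolev embedding, the cited result applies with $\beta=d/(d-1)$. Hence
$$\bar f(x)=\mathcal K_0(x,X)\big(\mathcal K_0(X,X)+(n/t_*)I\big)^{-1}\boldsymbol y$$
has the required excess risk with probability at least $1-\delta/2$.

Comparing the ridge objective at $\bar f$ and at $0$ gives $\|\bar f\|_\infty^2\le Ct_*\|\boldsymbol y\|^2/n$. Since $t_*\le n^{4/3}$, we have $\|\bar f\|_\infty\le n$ with probability tending to one.

Fix such data. By Theorem 2.2, the prior law of $F$ converges to the Gaussian process with covariance $\mathcal K_0/n$. The Gibbs weight is a bounded, positive, continuous function of $(F(x_i))_i$. So, under the Gibbs measure, $F(x)$ converges in law to a Gaussian with mean $\bar f(x)$ and variance at most $C/n$. Bounded convergence gives
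$$\limsup_{m,\ L/\sqrt m\to\infty}\mathbb E\big\|[F]_n-\bar f\big\|_{L^2}^2\le C/n .$$
Since $1/n$ is of smaller order than the claimed rate, Markov's inequality and averaging over the data finish the proof. ∎

## E Proof of Theorem 3.4

Again $\alpha$ is fixed. Let $\hat r$ be the tangent kernel of $v^\top z_L$ with respect to $(V_\ell,W_\ell)_\ell$, divided by $2Lh$.

### E.1 Initialization

**Lemma E.1.** *If $L\to\infty$ and $L/m\to0$, then $\hat r(x,x')\to\frac14+\frac34\mathbf 1\{x=x'\}$ in probability.*

*Proof.* Let $\Xi=(\dot V_\ell,\dot W_\ell)_\ell$ be a standard Gaussian direction in weight space. Let $\dot z_\ell,\dot z'_\ell$ be the derivatives of $z_\ell(x),z_\ell(x')$ along $\Xi$. Let $\dot z_\ell^\circ$ be the derivative of $z_\ell(x)$ along an independent copy of $\Xi$. Then
$$2Lh\,\hat r(x,x')=v^\top\mathbb E_\Xi[\dot z_L\dot z_L'^\top]\,v,$$
and one layer acts by
$$\dot z_+=\sqrt{1-h}\,\dot z+\sqrt{h/m}\,\big(V\sqrt{2/m}\,D(W\dot z+\dot Wz)+\dot V\phi(z)\big).$$

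For a standard Gaussian $\omega$, polar coordinates give
$$2\,\mathbb E\big[\mathbf 1\{\omega^\top z>0,\ \omega^\top z'>0\}\,\omega\omega^\top\big]=\big(1-\tfrac\theta\pi\big)I+\tfrac{\sin\theta}\pi S .$$
Here $S$ is the reflection of $\operatorname{span}(z,z')$ that exchanges the two directions, extended by zero. Therefore $s_\ell=\langle\dot z_\ell,\dot z_\ell'\rangle$ has the following conditional mean at the next layer:
$$\big(1-\tfrac{h\theta}\pi\big)s_\ell+\tfrac{h\sin\theta}\pi\,\dot z^\top S\dot z'+h\|z\|\|z'\|\Big(2\big(1-\tfrac\theta\pi\big)\cos\theta+\tfrac{\sin\theta}\pi\Big).\tag{12}$$
By Lemma A.2, its conditional variance is at most $\frac Cm(\|\dot z\|^2+\|z\|^2)(\|\dot z'\|^2+\|z'\|^2)$. Taking $x=x'$ and iterating gives $\mathbb E\|\dot z_\ell\|^4\le C\ell^2$.

The process $\langle\dot z_\ell,\dot z_\ell^\circ\rangle$ is a martingale with the same variance bound. So $\Sigma_\ell=\mathbb E_\Xi\dot z_\ell\dot z_\ell^\top$ satisfies
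$$\mathbb E\|\Sigma_\ell\|_F^2=\mathbb E\langle\dot z_\ell,\dot z_\ell^\circ\rangle^2\le C\ell^3/m.\tag{13}$$
The same holds for the matrix $\Sigma'_\ell$ at $x'$. Since $S$ has rank two and does not depend on $\Xi$, it follows that $\mathbb E|\dot z_\ell^\top S\dot z_\ell'|\le C\ell\sqrt{\ell/m}$.

Let $x\ne x'$ and $\bar\theta_\ell=\arccos u_\ell$. Lemma A.1 gives $h\bar\theta_\ell/\pi\sim3/\ell$. Apply (4) with $p=\sqrt{m/L}$. With probability tending to one, $\theta_\ell/\bar\theta_\ell$ and both norms are $1+o(1)$, uniformly in $\ell\le L$. Thus (12) becomes
$$s_{\ell+1}=(1-h\bar\theta_\ell/\pi)s_\ell+2h+\varepsilon_\ell+\xi_\ell .$$
Here $\sum_\ell|\varepsilon_\ell|=o_P(L)$, and the $\xi_\ell$ are martingale differences of total variance $O(L^3/m)=o(L^2)$. Solving the recursion gives
$$\frac{s_L}{2Lh}=\frac1L\sum_{\ell<L}\ \prod_{\ell<j<L}\Big(1-\frac{h\bar\theta_j}\pi\Big)+o_P(1)\ \longrightarrow\ \int_0^1t^3\,dt=\frac14 .$$
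For $x=x'$, the same computation with $\theta=0$ gives the limit $1$.

Since $s_L/L$ is bounded in $L^2$, the convergence also holds in $L^1$, and hence after averaging over $\Xi$. Finally, given the hidden weights, the quadratic form in $v$ has mean $\mathbb E_\Xi s_L$ and variance at most $2\|\Sigma_L\|_F\|\Sigma'_L\|_F$. By (13), this variance is $o_P(L^2)$. ∎

### E.2 During Training

Fix a test input $x$ outside the training set. With probability tending to one, the following hold at initialization, for $x$ and all training inputs:

- The weight matrices and $v$ have norm at most $m$, and $\frac12\le\|z_\ell\|\le2$. This follows from Gaussian norm bounds and (4).
- Every entry of every $W_\ell z_{\ell-1}$ exceeds $m^{-3}$ in absolute value. Each is conditionally Gaussian, and there are at most $m^2$ per input.
- Every Jacobian $\partial z_\ell/\partial z_k$ has norm at most $m^2$. Its expected squared Frobenius norm is $m$, so Markov's inequality and a union bound apply.

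Freeze the activation patterns and move the weights by at most $\delta=m^{-20}$. Each layer matrix changes by at most $C\delta$. Expanding the products, each Jacobian changes by at most
$$m^2\big((1+Cm^2\delta)^L-1\big)\le Cm^5\delta.$$
Preactivations therefore change by at most $Cm^6\delta<m^{-3}$, so the patterns are in fact unchanged. The gradient of $v^\top z_L$ changes by at most $Cm^9\delta$. Hence the conclusion of Lemma E.1 holds for these inputs uniformly on the ball of radius $\delta$.

Put $\Lambda=4Lh(1+\alpha^2)^L$. While both copies stay in this ball, the tangent kernel of $\hat f_t$ at these inputs is
$$\Lambda\big(\tfrac14+\tfrac34\mathbf 1\{x=x'\}+o_P(1)\big).$$
Its training Gram matrix is then at least $\Lambda I/2$. So the residual $e_t=\hat f_t(X)-\boldsymbol y$ satisfies $\|e_t\|\le\exp(-\Lambda t/(2n))\|\boldsymbol y\|$.

The weights consequently travel a total distance of at most $C_n\|\boldsymbol y\|/\sqrt\Lambda$. This is $o(\delta)$ because $L/\log m\to\infty$. The flow therefore never leaves the ball, and it converges to an interpolant.

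Integrating the evolution at $x$ gives
$$\sup_{t\ge0}|\hat f_t(x)-c_t|=o_P(1),\qquad c_t=-\frac\Lambda{4n}\int_0^t\mathbf 1^\top e_s\,ds .$$
The function $c_t$ does not depend on $x$. By Fubini's theorem, $\hat f_t$ is within $o(1)$ of $c_t$, for all $t$, on a set of inputs of measure $1-o_P(1)$. On such a set, the squared error of every constant is at least $\operatorname{Var}_\mu(f_*)-o_P(1)$. This proves the theorem. ∎
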